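# Grid Refinement for Multi-Marginal Optimal Transport with Coulomb Cost Can Stall at the Accuracy of Its Initial Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GGR approach of Hu, Chen and Liu minimizes a Monge-like discretization of Coulomb optimal transport globally on a coarse mesh, and then alternates grid refinement with proximal block coordinate descent. We show that all the refinements together may improve the error by only a constant factor. For three electrons in any dimension $d\ge2$, we construct a piecewise constant density on five clusters of size $\varepsilon$. For every regular equal-mass initial mesh of width $h_0$ and every global minimizer on it, the energy error stays of exact order $h_0^2$. In contrast, the global minimum on an equal-mass mesh of width $h$ has error $O(h^2)$. A second density has a smooth Monge solution, unique up to relabeling. On suitable regular meshes it produces the same stagnation from all but an exponentially small fraction of the coarse global minimizers. We assume exact block solves and a penalty parameter that is not too small. The results cover infinitely many refinements if the proximal parameter is small relative to the mesh. They cover every proximal parameter as long as the element masses are at least $\exp(-c_0/\varepsilon^2)$.

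## 1. Introduction

This paper gives a lower bound for the coarse-to-fine global optimization approach of Hu, Chen and Liu [1]. We consider three electrons in a bounded set $\Omega\subset\mathbb R^d$, $d\ge2$, with a density $\rho$ of total mass $3$. A *plan* is a nonnegative measure $\Gamma$ on $\Omega^3$ whose three marginals equal $\rho$. The multi-marginal optimal transport problem with Coulomb cost is

$$
E^*=\min_{\Gamma}\int c\,d\Gamma,\qquad c(\mathbf r_1,\mathbf r_2,\mathbf r_3)=\sum_{i<j}\frac1{|\mathbf r_i-\mathbf r_j|}. \tag{1.1}
$$

The Monge-like ansatz of [1] makes electrons 2 and 3 conditionally independent given electron 1. To discretize it, partition $\Omega$ into elements $e_1,\dots,e_K$. Let $m_j=\int_{e_j}\rho$ and $\varrho_j=m_j/|e_j|$. For $j\ne k$, let $c_{jk}$ be the mean of $|\mathbf r-\mathbf r'|^{-1}$ over $e_j\times e_k$, and put $c_{kk}=0$. The unknown is a pair $Z=(X_2,X_3)$ of matrices in

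$$
\mathcal S=\Big\{X\ge0:\ \sum_kx_{jk}|e_k|=1,\ \ \sum_jm_jx_{jk}=\varrho_k,\ \ x_{jj}=0\Big\}.
$$

Write $y_{i,jk}=x_{i,jk}|e_k|$ for the probability that electron $i$ is in $e_k$ when electron 1 is in $e_j$. The penalized problem of [1] is

$$
\min_{Z\in\mathcal S^2}\ f_\beta(Z)=\sum_{j,k,k'}m_j\,y_{2,jk}\,y_{3,jk'}\,(c_{jk}+c_{jk'}+c_{kk'})+\beta\langle X_2,X_3\rangle. \tag{1.2}
$$

This problem is nonconvex. The GGR approach calls a global solver once, on a coarse mesh. On each finer mesh it copies the previous solution and improves it by proximal block coordinate descent (PBCD). The motivation is that solutions on successive meshes should have similar supports. We ask what accuracy this procedure can guarantee beyond that of its first step.

### 1.1. Optimization Background

Refinement guided by the coarse support was proposed for the Coulomb cost by Benamou, Carlier and Nenna [2]. Hu, Chen and Liu [1, Section 3] show that PBCD with exact block solves converges to a Karush–Kuhn–Tucker (KKT) point. The limit is a global minimizer if the starting point is feasible and close enough to one. Their evidence that refinement supplies such starting points is numerical. Later work establishes exactness of the penalty [3] and develops cheaper block solvers within a cascadic multigrid framework [4].

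The Monge and Kantorovich infima agree for the Coulomb cost and nonatomic marginals [5], but Monge minimizers need not exist. Counterexamples were given for a discrete problem by Friesecke [6], for the repulsive harmonic cost by Gerolin, Kausamo and Rajala [7], and for the Coulomb cost by OpenAI [8]. Nonattainment does not itself bound the error of GGR, since approximate minimizers exist to every accuracy.

For other local methods, Bonafini, Medina and Schmitzer [9] exhibit nonoptimal states that are stationary for domain decomposition. Friesecke and Penka [10] prove convergence of genetic column generation for two marginals and discuss the multi-marginal case. We know of no earlier lower bound for grid refinement started from a global coarse minimizer of (1.2).

### 1.2. Contributions

Our results concern runs with exact block solves that satisfy Assumption 2.1. This assumption bounds the penalty parameter from below. It also requires either a small proximal parameter or element masses of at least $\exp(-c_0/\varepsilon^2)$, where $\varepsilon$ is the size of the components of $\Omega$.

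1. *A sharp lower bound for every coarse global minimizer* (Theorem 3.1). For one density and every regular equal-mass initial mesh, the error at each level is of exact order $h_0^2$. The computed maps stay a fixed distance from those of all global minimizers on sufficiently fine equal-mass meshes, on a fixed fraction of the mass.

2. *The same bound in the presence of a smooth Monge solution* (Theorem 3.2). For a second density, we give regular meshes with $K_0$ elements on which (1.2) has exactly $2^{K_0/3}$ global minimizers. All but a fraction $e^{-K_0/48}$ of them lead to stagnation.

3. *An invariant of PBCD* (Lemma B.4). In both examples, the coarse solution determines which components electrons 2 and 3 occupy for each position of electron 1. Block updates never revise this choice. The proof rests on a logarithmic bound for the multipliers of a proximal transport step, independent of the step size (Lemma B.3).

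### 1.3. Further Remarks

**Origin of the construction.** Our first density has a central component shared by two branches of half mass. This mechanism comes from [7] and was realized for the Coulomb cost in [8]. Lemma B.5 is a quantitative version of the mass obstruction used there. Our geometry is different: the branches are mirror images and have constant Jacobians. The density is therefore piecewise constant, and the refinement rule of [1] preserves feasibility exactly.

**Parameters.** The values $\sigma=10^{-3}$ and $\beta\ge2^{-8}$ used in [1] are covered on all equal-mass meshes up to any prescribed size $K_{\max}$. It suffices to take $\varepsilon$ to be a small multiple of $(\log K_{\max})^{-1/2}$. The density is then bounded by $O((\log K_{\max})^{d/2})$.

**Scope.** For fixed $\varepsilon$, we do not treat large proximal parameters on meshes finer than the exponential threshold. We make no claim about $d=1$ or about the particular densities computed in [1].

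### 1.4. Outline

Section 2 describes the algorithm and the densities. Section 3 states the theorems, and Section 4 concludes. Appendix A constructs a supporting potential, Appendix B contains the auxiliary lemmas, and Appendix C proves the theorems.

### 1.5. Notations

The components of $\Omega$ are called *clusters*. Every mesh element lies in one cluster, has positive volume and has a boundary of measure zero. The *width* $h$ of a mesh is its largest element diameter. A mesh is *$\kappa$-regular* if each element contains a ball of radius $\kappa h$. It is *equal-mass* if all $m_j$ have a common value $m$. We write $t_+=\max(t,0)$. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $d$.

## 2. The GGR Approach and Two Densities

### 2.1. Initialization and Local Solver

A *run* of GGR uses a finite or infinite sequence of nested meshes, indexed by levels $\ell=0,1,\dots$. It starts from a global minimizer $Z^{(0)}$ of (1.2) on the initial mesh, which has $K_0$ elements and width $h_0$. Each later level has two steps.

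1. **Initialization.** Each entry of $Z^{(\ell-1)}$ is copied to all pairs of children of the two corresponding elements. This is the GR subroutine of [1], with the scaling factor $1$ used there.

2. **PBCD.** For $i=2,3$ in turn, the other block is held fixed and the current block $X_i^\circ$ is replaced by a solution of
$$
\min_{X_i\in\mathcal S}\ f_\beta(X_2,X_3)+\frac\sigma2\|X_i-X_i^\circ\|_{\mathrm F}^2 . \tag{2.1}
$$
The output $Z^{(\ell)}$ is any iterate, or any limit point of the iterates.

The parameters $\beta>0$ and $\sigma\ge0$ may depend on the level. The refinements need not be uniform, regular or equal-mass.

### 2.2. The Densities

Write points as $(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$, and set

$$
W(t,p,q)=(4t+p^2)^{-1/2}+(9t+q^2)^{-1/2}+\big(t+(p+q)^2\big)^{-1/2}.
$$

At $(0,1,1)$, we have $\partial_pW=\partial_qW=-5/4$, and the Hessian in $(p,q)$ is $\frac14\begin{pmatrix}9&1\\1&9\end{pmatrix}$. The implicit function theorem gives smooth functions $p(t),q(t)$ near $t=0$ with $p(0)=q(0)=1$ and

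$$
\partial_pW(t,p(t),q(t))=\partial_qW(t,p(t),q(t))=-\tfrac54 . \tag{2.2}
$$

Let $M(\xi,z)=(\xi,-z)$. Define $F_A=\mathrm{id}$ and

$$
\begin{aligned}
F_B(\xi,z)&=\big(-\xi,\ z+p(|\xi|^2)\big),& F_{B'}&=MF_BM,\\
F_C(\xi,z)&=\big(-2\xi,\ z-q(|\xi|^2)\big),& F_{C'}&=MF_CM.
\end{aligned}
$$

Near the origin these are diffeomorphisms with constant Jacobian determinants.

Fix a small $\xi_0\ne0$, chosen in Lemma A.1 and depending only on $d$. Let $A$ be the axis-parallel cube of side $\varepsilon$ centered at $o_A=(\xi_0,0)$, and let $\mu$ be the uniform probability measure on $A$. For $P\in\{B,C,B',C'\}$, the cluster $P$ is $F_P(A)$, with center $o_P=F_P(o_A)$. The five centers are distinct, so the clusters are disjoint for small $\varepsilon$.

Both densities have the form $\sum_Pw_P\,(F_P)_\#\mu$:

| Density | $w_A$ | $w_B=w_C$ | $w_{B'}=w_{C'}$ |
|---|---|---|---|
| $\rho^{\mathrm I}$ | $1$ | $1/2$ | $1/2$ |
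| $\rho^{\mathrm{II}}$ | $1$ | $1$ | $0$ |

In each case $\Omega$ is the union of the clusters of positive mass. The density is constant on each cluster and is at most $\varepsilon^{-d}$.

**Assumption 2.1 (Admissible runs).** Let $c_0>0$ be the constant fixed in Appendix A.

1. At every level, $\beta\ge\varepsilon^{-1}\max_{j,k}m_j|e_k|^2$.
2. At every level $\ell\ge1$, at least one of the following holds:
   - (a) $\sigma\le c_0\min_{j,k}m_j|e_k|^2$;
   - (b) $\min_jm_j\ge\exp(-c_0/\varepsilon^2)$.

Part 1 compensates for the convention $c_{kk}=0$. Its right-hand side is $O(\varepsilon^{2d-1})$ on every mesh. We impose it whenever (1.2) is considered. Condition (a) includes exact block minimization, $\sigma=0$. Condition (b) places no restriction on $\sigma$.

## 3. Stagnation Analysis

As in [1], a feasible $Z$ defines an approximate transport map $T_2^Z$. Its value on $e_j$ is the average of the element barycenters with weights proportional to $x_{2,jk}$.

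For each $d\ge2$ there are positive constants $\varepsilon_0,c_1,c_2$ such that both theorems below hold for $0<\varepsilon\le\varepsilon_0$.

**Theorem 3.1 (Stagnation from every global minimizer).** Let $\rho=\rho^{\mathrm I}$. Let the initial mesh be equal-mass and $\kappa$-regular, and let $Z^{(0)}$ be any global minimizer on it.

1. At every level of every admissible run from $Z^{(0)}$, the output $Z=Z^{(\ell)}$ satisfies
$$
c_1\kappa^{d+2}h_0^2\ \le\ f_\beta(Z)-E^*\ \le\ c_2h_0^2. \tag{3.1}
$$
2. On any equal-mass mesh of width $h$, every global minimizer $Z^*$ satisfies $0\le f_\beta(Z^*)-E^*\le c_2h^2$. If $h\le c_1\kappa^{1+d/2}h_0$, then every output in part 1 satisfies $|T_2^{Z^{(\ell)}}-T_2^{Z^*}|\ge c_1$ on a set of $\rho$-mass at least $\kappa^d/8$.
3. On every refinement of the initial mesh, however fine, (1.2) has a local minimizer satisfying (3.1).

Such initial meshes exist with $K_0=6n^d$ for every $n$, with $\kappa$ depending only on $d$. Divide $A$ into $n^d$ cubes, use their images on the four outer clusters, and use their halves on $A$.

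For equal-mass meshes with fixed $\kappa$, the width is comparable to $\varepsilon K^{-1/d}$. Hence an admissible run can match the global minimum on such a mesh with $K$ elements only if $K_0$ is at least a constant multiple of $K$.

The density $\rho^{\mathrm I}$ has no Monge solution, by the argument of [8]. The next theorem shows that stagnation also occurs when one exists. For $\rho^{\mathrm{II}}$, define $T=F_B$ on $A$, $T=F_CF_B^{-1}$ on $B$, and $T=F_C^{-1}$ on $C$.

**Theorem 3.2 (Stagnation with a smooth Monge solution).** Let $\rho=\rho^{\mathrm{II}}$. The plan $(\mathrm{id},T,T^2)_\#\rho$ is optimal, and all optimal plans have the same symmetrization. Moreover:

1. Let the initial mesh be equal-mass with $K_0>3$. Suppose that no nonempty proper union of elements is $T$-invariant up to null sets. Then there are a global minimizer $Z^{(0)}$ and a number $\gamma>0$ such that $f_\beta(Z^{(\ell)})-E^*\ge\gamma$ throughout every admissible run from $Z^{(0)}$.
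2. For every even $n$, there is an equal-mass, $c_1$-regular mesh with $K_0=3n^d$ on which (1.2) has exactly $2^{K_0/3}$ global minimizers. For all but a fraction at most $e^{-K_0/48}$ of them, every admissible run satisfies
$$
c_1h_0^2\le f_\beta(Z^{(\ell)})-E^*\le c_2h_0^2\quad\text{at every level.}
$$

The proofs have three steps. First, a coarse global minimizer assigns electron 2 to a single cluster on each element. Second, PBCD preserves this assignment, because changing it requires moving electrons 2 and 3 together. Third, the assignment sends electron 2 toward some regions with twice the mass that its marginal allows. In the quantitative statements, the excess must move a distance of order $h_0$, which costs energy of order $h_0^2$.

**Remark 3.3 (Other local solvers).** The lower bounds use only feasibility and preservation of this assignment. They therefore hold at all levels for feasible block updates that keep zero entries zero, such as the exact Kullback–Leibler proximal steps of [4]. They also hold for block conditional gradient steps, which are convex combinations of the current block and a solution of (2.1) with $\sigma=0$.

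## 4. Conclusions

In dimensions two and higher, the local convergence theorem of [1] cannot be upgraded to a general guarantee of global optimality for GGR. In our examples, admissible runs keep the order of error of the initial mesh. Solving the coarse problem exactly does not prevent this, and neither does the existence of a smooth Monge solution. Any method that improves this order must revise the coarse assignment of electrons to clusters on a fixed fraction of the mass.

## Appendix A. Preliminaries

A triple of clusters is *good* if it is a permutation of $(A,B,C)$ or $(A,B',C')$, and *bad* otherwise. We use the same words for triples of points or elements. The following property is used repeatedly:

$$
\text{two entries of a good triple of clusters determine the third.} \tag{A.1}
$$

Let $\Phi:\Omega\to A$ equal $F_P^{-1}$ on each cluster $P$. It is Lipschitz on each cluster, uniformly in $\varepsilon$.

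**Lemma A.1 (Supporting potential).** For a sufficiently small fixed $\xi_0\ne0$, there are constants $0<\lambda\le\Lambda$ and $\Delta>0$, and a quadratic form $Q\ge\lambda|\cdot|^2$ on $\mathbb R^{2d}$, with the following property. For all small $\varepsilon$, there is a function $u$ on the five clusters, bounded independently of $\varepsilon$, such that

$$
H(\mathbf r_1,\mathbf r_2,\mathbf r_3)=c(\mathbf r_1,\mathbf r_2,\mathbf r_3)-\sum_iu(\mathbf r_i)
$$

satisfies:

1. $H\ge\Delta$ on bad triples.
2. For $(P,R)\in\{(B,C),(B',C')\}$ and $\mathbf x_1,\mathbf x_2,\mathbf x_3\in A$,
$$
\lambda|\mathbf v|^2\le H(\mathbf x_1,F_P\mathbf x_2,F_R\mathbf x_3)\le\Lambda|\mathbf v|^2,\qquad \mathbf v=(\mathbf x_2-\mathbf x_1,\ \mathbf x_3-\mathbf x_1).
$$
3. With the same notation, $H(\mathbf x_1,F_B\mathbf x_2,F_C\mathbf x_3)=(1+O(\varepsilon))\,Q(\mathbf v)$.

*Proof.* **Step 1: stationarity.** Let $\mathbf x=(\xi,z)$ be near the origin, and put $t=|\xi|^2$. The points $(\mathbf x,F_B\mathbf x,F_C\mathbf x)$ have horizontal coordinates $v_i\xi$, where $(v_1,v_2,v_3)=(1,-1,-2)$. Their mutual distances $D_{ij}(t)$ are the three square roots in $W$.

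By (2.2), the vertical derivatives of $c$ at this triple are $(0,-\frac54,\frac54)$. The horizontal gradient in the $i$-th point is

$$
-\sum_{j\ne i}(v_i-v_j)D_{ij}(t)^{-3}\,\xi=\varphi_i(t)\,v_i\xi
$$

for a smooth function $\varphi_i$. Choose $U_i$ with $2U_i'(v_i^2t)=\varphi_i(t)$, and put

$$
u_1=U_1(|\xi|^2),\qquad u_2=U_2(|\xi|^2)-\tfrac54z,\qquad u_3=U_3(|\xi|^2)+\tfrac54z .
$$

Then

$$
G(\mathbf x_1,\mathbf x_2,\mathbf x_3)=c(\mathbf x_1,F_B\mathbf x_2,F_C\mathbf x_3)-u_1(\mathbf x_1)-u_2(F_B\mathbf x_2)-u_3(F_C\mathbf x_3)
$$

has zero gradient on the diagonal $\mathbf x_1=\mathbf x_2=\mathbf x_3$. It is therefore constant there. We add a constant to $u_1$ to make this value zero.

**Step 2: quadratic growth.** Write $\mathbf x_i=(\xi_i,z_i)$. The quadratic Taylor polynomial of $G$ at the origin has zero gradient on the diagonal, so it is determined by its mixed terms. These come only from $c$. The expansion

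$$
|(\xi,D+z)|^{-1}=D^{-1}-D^{-2}z+D^{-3}\big(z^2-\tfrac12|\xi|^2\big)+\cdots
$$

shows that the mixed terms are $\sum_{i<j}D_{ij}(0)^{-3}(v_iv_j\,\xi_i\cdot\xi_j-2z_iz_j)$. Since $D_{12}(0)=D_{13}(0)=1$ and $D_{23}(0)=2$, the polynomial is

$$
(z_1-z_2)^2+(z_1-z_3)^2+\tfrac18(z_2-z_3)^2+\tfrac12|\xi_1-\xi_2|^2+|\xi_1-\xi_3|^2-\tfrac18|\xi_2-\xi_3|^2 .
$$

This is at least $\frac14|\mathbf v|^2$, because $|\xi_2-\xi_3|^2\le2|\xi_1-\xi_2|^2+2|\xi_1-\xi_3|^2$.

Hence the Hessian of $G$ in $(\mathbf x_2,\mathbf x_3)$ is bounded and uniformly positive definite on $\mathcal U^3$, for a small open ball $\mathcal U$ about the origin. Fix $\xi_0\ne0$ with $o_A\in\mathcal U$. Set $u=u_1,u_2,u_3$ on $A,B,C$, respectively. Taylor's formula about $(\mathbf x_1,\mathbf x_1,\mathbf x_1)$ gives parts 2 and 3 for $(B,C)$, with $Q$ given by half that Hessian at $(o_A,o_A,o_A)$.

Set $u=u_2\circ M$ on $B'$ and $u=u_3\circ M$ on $C'$. The cost $c$, the cube $A$ and the function $u_1$ are invariant under $M$. This gives part 2 for $(B',C')$.

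**Step 3: bad triples.** Write $H_{PR}=H(o_A,o_P,o_R)$, so that $H_{BC}=H_{B'C'}=0$. Evaluate $p,q$ at $t=|\xi_0|^2>0$. Subtracting $H_{BC}+H_{B'C'}$ from each sum below cancels the potentials and the interactions with $o_A$. We obtain

$$
\begin{aligned}
H_{BC'}+H_{B'C}&=\frac2{\sqrt{t+(p-q)^2}}-\frac2{\sqrt{t+(p+q)^2}}>0,\\
H_{BB'}+H_{CC'}&=\frac1{2p}+\frac1{2q}-\frac2{\sqrt{t+(p+q)^2}}>0 .
\end{aligned}
$$

The second inequality uses $\frac1{2p}+\frac1{2q}\ge\frac2{p+q}$. By reflection symmetry, $H_{BC'}=H_{B'C}$, so both are positive.

Add a constant to $u$ on $B\cup B'$ and subtract it on $C\cup C'$, choosing it so that $H_{BB'}=H_{CC'}$. Both values are now positive, and the other four values $H_{PR}$ are unchanged. Next subtract a large constant from $u$ on all outer clusters and add twice that constant on $A$. This makes $H$ positive at every triple of distinct outer centers and changes no $H_{PR}$. Neither operation affects good triples.

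By continuity, $H\ge\Delta>0$ on all bad triples of distinct clusters when $\varepsilon$ is small. If a cluster is repeated, two points are within $O(\varepsilon)$ of each other while $u$ is bounded. The same inequality therefore holds there for small $\varepsilon$. ∎

Every plan satisfies $\int c\,d\Gamma=3\int u\rho+\int H\,d\Gamma$. The sum of the three cyclic permutations of

$$
w_B(\mathrm{id},F_B,F_C)_\#\mu+w_{B'}(\mathrm{id},F_{B'},F_{C'})_\#\mu
$$

is a plan on which $H$ vanishes. Hence, for both densities,

$$
E^*=3\int u\rho,\qquad \int c\,d\Gamma-E^*=\int H\,d\Gamma. \tag{A.2}
$$

Put $\eta=2d\Lambda\varepsilon^2$, so that $0\le H\le\eta$ on good triples. We fix

$$
c_0=\frac{\Delta}{2\max(1,4d\Lambda)}
$$

and take $\varepsilon_0$ small enough that $\eta<\Delta/2$. Lemma A.1 then gives

$$
H(\mathbf r_1,\mathbf r_2,\mathbf r_3)\ge\tfrac\lambda2|\Phi\mathbf r_1-\Phi\mathbf r_2|^2\quad\text{on }\Omega^3. \tag{A.3}
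$$

We also need a discrete form of (A.2). Let $\bar u_j$ be the mean of $u$ on $e_j$. For distinct $j,k,k'$, let $H_{jkk'}$ be the mean of $H$ on $e_j\times e_k\times e_{k'}$. For $j\ne k$, put

$$
H_{jkk}=2c_{jk}+\frac{\beta}{m_j|e_k|^2}-\bar u_j-2\bar u_k .
$$

By Assumption 2.1(1), $H_{jkk}\ge\varepsilon^{-1}-3\|u\|_\infty\ge\Delta$ for small $\varepsilon$. Since $\rho$ is constant on each element, the constraints give

$$
f_\beta(Z)-E^*=\sum_{j}\sum_{k,k'\ne j}m_j\,y_{2,jk}\,y_{3,jk'}\,H_{jkk'}\qquad(Z\in\mathcal S^2). \tag{A.4}
$$

Here $H_{jkk'}\in[0,\eta]$ for good triples, and $H_{jkk'}\ge\Delta$ for bad triples.

**Definition A.2.** A feasible $Z$ is *pure* if only good triples have positive weight in (A.4). By (A.1), row $j$ of $X_i$ is then supported in a single cluster $P_i(j)$. We call $(P_2,P_3)$ the *pattern* of $Z$ and regard it as a piecewise constant function on $\Omega$.

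For pure $Z$, spread the mass $m_jy_{2,jk}y_{3,jk'}$ uniformly over $e_j\times e_k\times e_{k'}$. This defines a plan $\Gamma_Z$. The penalty vanishes, and $f_\beta(Z)=\int c\,d\Gamma_Z$.

## Appendix B. Auxiliary Lemmas

The lemmas in this appendix apply to both densities, for sufficiently small $\varepsilon_0$.

Suppose that the elements of an equal-mass mesh are partitioned into good triples, and choose a cyclic order on each triple. Send electron 2 to the successor of the element containing electron 1, and electron 3 to its predecessor. This defines a pure point with

$$
f_\beta(Z)-E^*=3m\sum_{\text{triples }\{j,k,k'\}}H_{jkk'}, \tag{B.1}
$$

whatever the cyclic orders are.

**Lemma B.1 (Accuracy of the global minimum).** On an equal-mass mesh of width $h$, there is a partition into good triples for which (B.1) is at most $c_2h^2$.

*Proof.* Consider the matrix with entries $\mu(\Phi e_j\cap\Phi e_k)$, where $e_j\subset A$ and $e_k\subset B\cup B'$. All its row and column sums equal $m/w_B$. By Birkhoff's theorem [11], its positive entries contain a perfect matching. The same argument matches the elements of $B$ with those of $C$, and those of $B'$ with those of $C'$ when these clusters are present.

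Together these matchings partition the mesh into good triples. In each triple, one of the three $\Phi$-images meets the other two, so their union has diameter $O(h)$. Lemma A.1(2) gives $H_{jkk'}=O(h^2)$. There are $1/m$ triples. ∎

The next proof uses a bounded-exchange argument familiar from test sets in integer programming.

**Lemma B.2 (Purity).** Every global minimizer on an equal-mass mesh is pure.

*Proof.* The matrices $(y_{i,jk})$ are doubly stochastic with zero diagonal. Decompose each into permutation matrices by Birkhoff's theorem. Since $f_\beta$ is affine in each block, every pair occurring in these decompositions is a global minimizer. It thus suffices to treat pairs of permutation matrices.

Each row then specifies an ordered triple of elements. Its *type* is the corresponding ordered triple of clusters. Let $n_\tau$ count the rows of type $\tau$. Let $n^\circ_\tau$ be the same count for the point given by Lemma B.1. The vector $n^\circ$ is supported on good types and has the same three marginals as $n$.

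Consider all pairs $(g,g^\circ)$ of nonnegative integer vectors indexed by types, with equal marginals and with $g^\circ$ supported on good types. They are the nonnegative integer solutions of a fixed homogeneous system with integer coefficients. By Gordan's lemma [11], each is a sum of members of a finite generating set. Let $n_*$ bound $\sum_\tau g_\tau$ over this set. This number does not depend on the mesh or on $\varepsilon$.

Suppose that $n$ includes a bad type. Then some generator $(g,g^\circ)\le(n,n^\circ)$ includes a bad type. Select $g_\tau$ rows of each type $\tau$. Since $g$ and $g^\circ$ have the same marginals, we can permute the second elements and the third elements of these rows to obtain the type counts $g^\circ$.

All the selected rows are now good, so the new pair is feasible. By (A.4), its energy is lower by at least $m(\Delta-n_*\eta)$. This is positive for small $\varepsilon_0$, a contradiction. ∎

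**Lemma B.3 (Multipliers of a proximal transport step).** Let $\pi^\circ\ge0$ and $0\le g\le\eta$ be matrices of the same size. Let $\omega_j,\omega'_k>0$. Suppose that $\max_kb_k=0$ and that

$$
\pi_{jk}=\big(\pi^\circ_{jk}+\omega_j\omega'_k(a_j+b_k-g_{jk})\big)_+ \tag{B.2}
$$

has the same row and column sums as $\pi^\circ$. Then

$$
\max_ja_j\le\eta\Big(1+\log\frac{\sum_j\omega_j}{\min_j\omega_j}\Big).
$$

*Proof.* Let $L=\max_ja_j$. We may assume $L>\eta$. Put $D=\pi-\pi^\circ$. For $0<t<L$, define

$$
J_t=\{j:a_j>t\},\qquad I_t=\{k:b_k>-t\}.
$$

Both sets are nonempty. Since $D$ has zero row and column sums,

$$
\sum_{J_t\times I_t}D_{jk}=\sum_{J_t^c\times I_t^c}D_{jk}.
$$

On $J_t^c\times I_t^c$ we have $a_j+b_k\le0$, and hence $D_{jk}\le0$. On $J_t\times I_t$ we have $D_{jk}\ge\omega_j\omega'_k(a_j-t-\eta)$. Dividing by $\sum_{I_t}\omega'_k$ gives

$$
\psi(t):=\sum_j\omega_j(a_j-t)_+\ \le\ \eta\sum_{j\in J_t}\omega_j .
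$$

The function $\psi$ is continuous and piecewise linear, and the right-hand side equals $-\eta\psi'(t)$ almost everywhere. Consequently,

$$
\psi(t)\le\psi(0)e^{-t/\eta}\le\eta e^{-t/\eta}\sum_j\omega_j .
$$

On the other hand, $\psi(L-\eta)\ge\eta\min_j\omega_j$. Taking logarithms proves the claim. ∎

**Lemma B.4 (Invariance of the pattern).** In an admissible run with pure $Z^{(0)}$, all iterates and outputs are pure and have the pattern of $Z^{(0)}$. Their energies are nonincreasing.

*Proof.* The initialization step preserves feasibility, because a child element has the same density as its parent. It leaves the pattern and $\Gamma_Z$ unchanged, and hence preserves the energy. Block updates do not increase the energy, and the set of feasible points with a given pattern is closed. It remains to show that a block update preserves the pattern. We treat $X_2$; the argument for $X_3$ is the same.

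Use the variables $\pi_{jk}=m_jy_{2,jk}$ for $k\ne j$. Their row sums are $m_j$ and their column sums are $m_k$. By (A.4), problem (2.1) amounts to minimizing

$$
\sum_{j\ne k}\Big(g_{jk}\pi_{jk}+\frac{\sigma(\pi_{jk}-\pi^\circ_{jk})^2}{2m_j^2|e_k|^2}\Big),\qquad g_{jk}=\sum_{k'\ne j}y_{3,jk'}H_{jkk'} .
$$

Call $(j,k)$ *allowed* if $e_k\subset P_2(j)$. By (A.1), we have $0\le g_{jk}\le\eta$ on allowed entries and $g_{jk}\ge\Delta$ on all others.

First restrict the problem to the allowed entries. It splits into one transport problem for each cluster $P$, with rows $\{j:P_2(j)=P\}$ and columns $\{k:e_k\subset P\}$. Each problem is feasible, since $\pi^\circ$ has the given pattern. Take an optimal solution with row and column multipliers $a_j,b_k$. Shift them so that $\max_kb_k=0$ within each cluster. We claim that $a_j<\Delta$ for all $j$.

If $\sigma=0$, dual feasibility gives $a_j+b_k\le g_{jk}\le\eta$ on allowed entries. Hence $a_j\le\eta$.

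If $\sigma>0$, the KKT conditions are (B.2) with $\omega_j=m_j^2$ and $\omega'_k=|e_k|^2/\sigma$. Under condition (a), choose an allowed $k$ with $b_k=0$. Then $\omega_j\omega_k'(a_j-\eta)\le\pi_{jk}\le m_j$, so

$$
a_j\le\eta+\frac{\sigma}{m_j|e_k|^2}\le\eta+c_0<\Delta .
$$

Under condition (b), the rows of each transport problem have total mass $w_P\le1$, so $\sum_j\omega_j\le1$. Lemma B.3 gives

$$
a_j\le\eta\big(1+2c_0/\varepsilon^2\big)=\eta+4d\Lambda c_0<\Delta .
$$

This proves the claim.

On every entry that is not allowed, we now have $\pi^\circ_{jk}=0$ and $a_j+b_k<g_{jk}$. The restricted solution, extended by zero, therefore satisfies the KKT conditions of the full convex problem. If $\sigma>0$, it is the unique solution. If $\sigma=0$, complementary slackness forces every solution to vanish outside the allowed entries. ∎

Given a pattern, call a ball $D\subset A$ *overloaded* if there is a cluster $R$ such that

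$$
\sum_{P:\ P_2=R\text{ a.e. on }F_P(D)}w_P\ \ge\ 2w_R . \tag{B.3}
$$

**Lemma B.5 (Cost of overloading).** Suppose that a pattern has disjoint overloaded balls of radius $\delta$ and total $\mu$-measure $\nu$. Then every plan $\Gamma$ satisfies

$$
\int c\,d\Gamma-E^*\ \ge\ c_3\delta^2\Big(\frac\nu4-\Gamma\{\mathbf r_2\notin P_2(\mathbf r_1)\}\Big),\qquad c_3=\frac\lambda2\big((3/2)^{1/d}-1\big)^2 .
$$

*Proof.* Let $D$ be one of the balls, with target cluster $R$. Let $V_D$ be the union of the sets $F_P(D)$ counted in (B.3). Let $D^+$ be the concentric ball with $3/2$ times the volume of $D$. The first two marginal constraints give

$$
\Gamma\{\mathbf r_1\in V_D,\ \mathbf r_2\notin F_R(D^+\cap A)\}\ \ge\ 2w_R\mu(D)-\tfrac32w_R\mu(D)\ \ge\ \tfrac14\mu(D).
$$

These events are disjoint for different balls. Remove $\{\mathbf r_2\notin P_2(\mathbf r_1)\}$ from their union. On the remainder of each event, $\Phi\mathbf r_1\in D$ and $\Phi\mathbf r_2\notin D^+$. Hence

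$$
|\Phi\mathbf r_1-\Phi\mathbf r_2|\ge\big((3/2)^{1/d}-1\big)\delta .
$$

The result follows from (A.2) and (A.3). ∎

## Appendix C. Proofs of the Main Theorems

We decrease $c_1$ and $\varepsilon_0$ finitely many times below.

### C.1. Proof of Theorem 3.1

**Part 1.** The point $Z^{(0)}$ is pure by Lemma B.2. Lemmas B.1 and B.4 give the upper bound and show that every output has the pattern of $Z^{(0)}$.

Choose a ball of radius $\kappa h_0$ in each initial element of $A$. Each element lies in a ball of radius $h_0$, so the chosen balls have total $\mu$-measure at least $\kappa^d$. On each of them, $P_2$ is a single outer cluster $R$, and $w_A=2w_R$. All the balls are therefore overloaded. By Lemma B.5, every plan satisfies

$$
\int c\,d\Gamma-E^*\ge c_3\kappa^2h_0^2\Big(\frac{\kappa^d}4-\Gamma\{\mathbf r_2\notin P_2(\mathbf r_1)\}\Big). \tag{C.1}
$$

For $\Gamma=\Gamma_{Z^{(\ell)}}$, the last measure is zero. This proves the lower bound.

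**Part 2.** The energy bounds follow from (A.4) and Lemma B.1. By Lemma B.2, $Z^*$ is pure. For $\Gamma=\Gamma_{Z^*}$, the last measure in (C.1) is the $\rho$-mass of the set where $Z^*$ and $Z^{(0)}$ assign different clusters to electron 2. This mass is at least $\kappa^d/8$ whenever

$$
c_2h^2\le c_3\kappa^{d+2}h_0^2/8 .
$$

The assumed bound on $h$ ensures this if $c_1$ is small.

On that set, $T_2^{Z^*}$ and $T_2^{Z^{(\ell)}}$ lie in the convex hulls of different clusters. These hulls are within $O(\varepsilon)$ of distinct fixed centers, so their distance is at least $c_1$.

**Part 3.** On the given refinement, let $\mathcal F$ be the set of feasible points with the pattern of $Z^{(0)}$. It is compact and contains the copy of $Z^{(0)}$. Let $\widehat Z$ minimize $f_\beta$ over $\mathcal F$. By Lemma B.1 and (C.1), it satisfies (3.1). We show that it is a local minimizer over $\mathcal S^2$.

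For feasible $Z$ near $\widehat Z$, let $\alpha_{i,j}$ be the probability that row $j$ of block $i$ assigns outside $P_i(j)$. We may assume that all $\alpha_{i,j}\le1/2$. Put $\alpha=\sum_jm_j(\alpha_{2,j}+\alpha_{3,j})$. Let $E_0$ be the part of (A.4) in which both electrons follow the pattern. A triple in which exactly one electron leaves the pattern is bad, so

$$
f_\beta(Z)-E^*\ge E_0+\Delta\sum_jm_j\big[\alpha_{2,j}(1-\alpha_{3,j})+\alpha_{3,j}(1-\alpha_{2,j})\big]\ge E_0+\tfrac\Delta2\alpha .
$$

Delete the entries outside the pattern. For each block and each target cluster, the resulting row and column mass deficits have equal totals, because $\mathcal F$ is nonempty. Fill them with any coupling. This produces $Z'\in\mathcal F$. The additional weight on good triples is at most $\alpha$, so

$$
f_\beta(Z')-E^*\le E_0+\eta\alpha .
$$

Since $\eta<\Delta/2$, we conclude that $f_\beta(Z)\ge f_\beta(Z')\ge f_\beta(\widehat Z)$. ∎

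### C.2. Proof of Theorem 3.2

By (A.2) and Lemma A.1, a plan is optimal exactly when it is concentrated on permutations of the triples $(\mathbf x,F_B\mathbf x,F_C\mathbf x)$. The marginal on $A$ determines the distribution of $\mathbf x$. This proves the assertions about optimal plans.

For a pure point, give an element the *orientation* $+$ if $P_2$ is the successor of its cluster in the cycle $A\to B\to C\to A$. Give it the orientation $-$ otherwise.

Let $D\subset A$ be a ball such that the orientation is constant on each of $D$, $F_B(D)$ and $F_C(D)$, but the three values are not all equal. The induced map $P\mapsto P_2$ on the three clusters has no fixed point and is not a 3-cycle. It is therefore not injective, and $D$ is overloaded.

**Part 1.** We first find a global minimizer with nonconstant orientation. As in Lemma B.2, take a global minimizer given by two permutation matrices. Suppose that its orientation is constant. Then the rows in any one cluster define a partition of all the elements into good triples. Its excess energy is the average of (B.1) over the three partitions obtained in this way.

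The cheapest of these partitions therefore gives a global minimizer for every choice of cyclic orders. Since $K_0>3$, there are at least two triples, and we can choose different orientations on them.

Let $Z^{(0)}$ be a global minimizer with nonconstant orientation. By hypothesis, its positively oriented set is not $T$-invariant. Hence the orientations at $\mathbf x$, $F_B\mathbf x$ and $F_C\mathbf x$ disagree on a set of positive measure. Element boundaries are null, so there is a ball on which the three orientations are constant and disagree. This ball is overloaded. Lemmas B.4 and B.5 give the claim.

**Part 2.** *The mesh.* Divide $A$ into $n^d$ cubes $I_a$ of side $s=\varepsilon/n$. Group them into vertically adjacent pairs. Within each pair, replace the common face by the hyperplane through its center with slope $\theta\in(0,1)$ in the first horizontal direction. By central symmetry, the two new cells have equal volume. Denote the modified cells by $\widetilde I_a$.

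Take $I_a$, $F_B(\widetilde I_a)$ and $F_C(I_a)$ as the elements. This mesh is equal-mass and $c_1$-regular, and $h_0$ is comparable to $s$.

*The global minimizers.* Let $\overline H_{abc}$ be the mean of $H$ over $I_a\times F_B(\widetilde I_b)\times F_C(I_c)$. The Jacobians are constant, so Lemma A.1(3) gives

$$
\overline H_{abc}=(1+O(\varepsilon))\,\mathbb E\,Q(\mathbf v),\qquad \mathbb E\,Q(\mathbf v)=Q(\mathbb E\mathbf v)+\mathbb E\,Q(\mathbf v-\mathbb E\mathbf v),
$$

where $\mathbf x_1,\mathbf x_2,\mathbf x_3$ are independent and uniform on $I_a,\widetilde I_b,I_c$.

The tilt changes each barycenter by $O(\theta s)$ and each covariance matrix by $O(\theta s^2)$. Thus

$$
\mathbb E\,Q(\mathbf v-\mathbb E\mathbf v)=(V+O(\theta))s^2,
$$

where $V$ depends only on $Q$. If $a=b=c$, then $|\mathbb E\mathbf v|=O(\theta s)$. Otherwise $|\mathbb E\mathbf v|\ge s/2$ for small $\theta$, and $Q(\mathbb E\mathbf v)\ge\lambda s^2/4$. Fix first $\theta$ and then $\varepsilon_0$ sufficiently small, independently of $n$. We obtain

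$$
\overline H_{abc}>\overline H_{aaa}\qquad\text{whenever }(b,c)\ne(a,a).
$$

Every global minimizer is pure. For a pure point, each element $I_a$ occurs in triples of total weight $3m$. Hence

$$
f_\beta(Z)-E^*\ge3m\sum_a\overline H_{aaa},
$$

with equality exactly when only triples with $a=b=c$ are used.

In the equality case, purity forces each row to be concentrated on one element. The marginal constraints then force $X_2$ to permute each diagonal triple cyclically, and $X_3$ to permute it in the opposite direction. Conversely, every such choice attains the bound by (B.1). There are therefore exactly $2^{n^d}=2^{K_0/3}$ global minimizers.

*The lower bound.* Choose a global minimizer uniformly at random. The orientations of its triples are independent fair signs. Each of the $K_0/6$ vertical pairs $\{a,a'\}$ has opposite signs with probability $1/2$, independently of the other pairs. Hoeffding's inequality [12] bounds the probability of fewer than $k/4$ successes in $k$ independent fair trials by $e^{-k/8}$. Thus, except with probability at most $e^{-K_0/48}$, at least a quarter of the pairs have opposite signs.

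For such a pair, the wedge $I_a\cap\widetilde I_{a'}$ contains a ball of radius $c_4s$. Over this ball, clusters $A$ and $C$ carry the sign of $a$, while $B$ carries the sign of $a'$. The ball is therefore overloaded. These balls are disjoint, and their total $\mu$-measure is bounded below by a positive constant depending only on $d$.

Lemmas B.4 and B.5 now give the lower bound $c_1h_0^2$. Lemmas B.1 and B.4 give the upper bound. ∎
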